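\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rs}{\rho_{\mathrm{sym}}}
\newcommand{\ra}{\rho_{\mathrm{asym}}}
\newcommand{\rmh}{\rho_{\mathrm{MH}}}
\newcommand{\rdd}{\rho_{\mathrm{DD}}}
\newcommand{\done}{\hfill$\Box$}

\title{Beyond MinHash and SimHash:\\ Cosine Hashing for Nonnegative Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shrivastava and Li proved that MinHash is a Locality Sensitive Hashing (LSH) family for cosine similarity on binary data. For thresholds $S_1>S_2$, its exponent is $\log S_1^2/\log\frac{S_2}{2-S_2}$. We construct an LSH family whose exponent is strictly smaller for \emph{every} pair of thresholds, and which works for \emph{all nonnegative real vectors}. It is never worse than spherical LSH and is strictly better whenever $S_2\le1/8$. An asymmetric version is strictly better than spherical LSH everywhere. Both versions are data-independent, yet for $S_2\le e^{-4}$ they also beat the data-dependent exponent of Andoni and Razenshteyn.

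We then determine the optimal exponent at both ends of the similarity range. In the \textbf{low similarity} limit $S_2\to0$, it is $(1-o(1))\log S_1^2/\log(S_1S_2)$, uniformly in $S_1$, for binary and nonnegative data alike. In the \textbf{high similarity} limit $S_1\to1$, on binary data, it is $(1+o(1))\log(1/S_1^2)/\Lambda(S_2)$ for an explicit function $\Lambda$. Neither MinHash nor spherical LSH reaches this value for any $S_2$.
\end{abstract}

\section{Introduction}

Word counts, tf-idf weights and image histograms are high dimensional and nonnegative, and they are usually compared by cosine similarity. The standard tool for searching such data is \textbf{locality sensitive hashing (LSH)}~\cite{IM}. A query among $n$ points costs about $n^\rho$, where the exponent $\rho$ depends on the hash family.

The classical family for cosine is \textbf{SimHash}~\cite{Charikar}. Shrivastava and Li~\cite{SL} showed that on binary data the resemblance $R$ and the cosine $S$ obey
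\begin{equation}\label{eq:SL}
S^2\le R\le \frac{S}{2-S}.
\end{equation}
They concluded that \textbf{MinHash}~\cite{Broder} is an LSH for cosine too, and often a better one than SimHash. Their theorem gives a single family for sets of all sizes. It does not cover weighted data, and it is vacuous when $S_1^2\le S_2/(2-S_2)$.

Later work went in two directions. For real vectors, spherical and cross-polytope LSH~\cite{AINR,AILRS} improved on SimHash, and data-dependent hashing~\cite{AR} improved on these; see~\cite{Tour} for a recent account. These methods make no use of nonnegativity. For sets, Chosen Path~\cite{CP} and supermajority filters~\cite{AK} improved on MinHash. These methods fix the sizes of the query and of the data sets, and handle mixed sizes with separate structures. To our knowledge, the best exponent of a single family for cosine has remained the better of MinHash and spherical LSH on binary data, and that of spherical LSH on nonnegative data.

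\medskip\noindent\textbf{Our contribution}: We show that nonnegativity alone is enough to beat the MinHash exponent at all thresholds (Theorems~\ref{thm:main} and~\ref{thm:compare}). We prove that the new exponent is asymptotically optimal at low similarity (Theorem~\ref{thm:low}). For near-duplicate search on binary data we find the optimal leading constant, and we show that one symmetric family attains it (Theorem~\ref{thm:high}).

On weighted data these results lower the exponent of the search problem itself. On binary data they concern a single hash family, which is the object studied in~\cite{SL}. We do not claim a faster data structure than~\cite{AK} applied to each pair of sizes.

\section{Cosine Versus Rescaled Overlap}

We normalize vectors $x,y\in\mathbb{R}_{\ge0}^D$ to unit length, so that $S=S(x,y)=\langle x,y\rangle$. Binary vectors are identified with sets. Both sides of (\ref{eq:SL}) are tight, so we need a quantity other than resemblance. For $\delta\in\mathbb{R}$, define the \emph{rescaled overlap}
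\[
I_\delta(x,y)=\sum_i\min\{e^{\delta}x_i^2,\ e^{-\delta}y_i^2\}.
\]
This is the measure of the intersection of $\{(i,s):0<s\le e^\delta x_i^2\}$ and $\{(i,s):0<s\le e^{-\delta}y_i^2\}$, so minwise sampling can detect it. Minwise sampling by squared coordinates was used for inner product estimation in~\cite{Bessa}. Letting the scale vary gives an identity in place of (\ref{eq:SL}).

\begin{theorem}\label{thm:overlap}
For nonnegative unit vectors, $I_\delta\le S$ for all $\delta$, and $\int_{\mathbb{R}}I_\delta\,d\delta=2S$. If $T\ge1$ and $S\ge e^{-T}$, then
\[
\frac{S}{6T}\ \le\ \frac1{2T}\int_{-T}^TI_\delta\,d\delta\ \le\ \frac ST .
\]
\end{theorem}
\textbf{Proof:} See Appendix~\ref{app:overlap}.\done

\medskip
The two bounds are within a constant factor of each other, whereas those in (\ref{eq:SL}) differ by a factor of order $1/S$.

\section{Locality Sensitive Hashing (LSH)}

Fix $0<S_2<S_1<1$; these are $S_0=S_1$ and $cS_0=S_2$ in~\cite{SL}. A pair is \emph{near} if $S\ge S_1$ and \emph{far} if $S\le S_2$.

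\medskip\noindent\textbf{Definition}: A random pair of functions $(h,g)$ is \emph{$(S_1,S_2,p_1,p_2)$-sensitive} if $\Pr[h(x)=g(y)]$ is at least $p_1$ for near pairs and at most $p_2$ for far pairs. The family is \emph{symmetric}, that is, an ordinary LSH, if $h=g$. General pairs are called \emph{asymmetric}~\cite{ALSH}. An exponent $\rho$ is \emph{attainable} if for every $\epsilon>0$ there are $0<p_2<p_1<1$, with $\log p_1/\log p_2\le\rho+\epsilon$, for which a sensitive family exists in every dimension $D$. The \emph{optimal exponent} $\rho^*$ is the least attainable one.

\medskip\noindent\textbf{Fact}~\cite{IM,ALSH}: A sensitive family with $\rho=\log p_1/\log p_2$ solves approximate near neighbor search with $O(n^{1+\rho})$ extra space and $O(n^\rho\log n)$ hash and similarity evaluations per query.

\medskip
Running times below assume unit-cost real arithmetic and ideal random hash values, as is customary for MinHash.

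\subsection{Known Exponents}

Logarithms are natural. Throughout, we write
\[
t_i=\log\frac1{S_i},\qquad \tau_i=\frac{1-S_i}{1+S_i}=\tanh\frac{t_i}2,\qquad r=\frac{t_1}{t_2},\qquad \sigma=\frac{\tau_1}{\tau_2}.
\]
Concavity of $\tanh$ gives $r<\sigma<1$. Spherical LSH has exponent $\sigma$. MinHash~\cite{SL} and the data-dependent structure of~\cite{AR} have exponents
\[
\rmh=\frac{2t_1}{t_2+\log(2-S_2)},\qquad \rdd=\frac{1-S_1}{1+S_1-2S_2}.
\]
Chosen Path has exponent $r$ on sets of one size. Applied separately to each pair of sizes, it gives $2r/(1+r)$ in the worst case.

\subsection{From Filters to Hash Functions}

We use the familiar rule of returning the first accepted sample~\cite{Broder,Christiani,CP}, with acceptance allowed to be random. Let $(\Omega,\mu)$ be a $\sigma$-finite measure space. Suppose each input $x$ has a \emph{filter} $\phi_x:\Omega\to[0,1]$ with $\int\phi_x\le1$. Draw one shared Poisson process on $\Omega\times[0,1]$ with intensity $\mu\times\mathrm{Lebesgue}$, and regard the last coordinate as time. The input $x$ accepts a point $(\omega,t)$ with probability $\phi_x(\omega)$, using coins indexed by $x$. Its hash value is the earliest accepted point. If there is none, its value is a symbol given to no other input. In an asymmetric family, $h$ and $g$ have their own filters, coins and symbols.

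\begin{lemma}\label{lem:sample}
Two inputs with independent coins collide with probability between $\frac25\int\phi_x\phi_y$ and $\int\phi_x\phi_y$.
\end{lemma}
\textbf{Proof:} The points accepted by at least one input form a Poisson process of total mass $V\le2$. A collision occurs exactly when the earliest of them is accepted by both. This has probability $\frac{1-e^{-V}}V\int\phi_x\phi_y$.\done

\section{Theoretical Comparisons}

\subsection{Rescaled MinHash as an LSH for Cosine Similarity}

We apply Theorem~\ref{thm:overlap} to the tensor powers $x^{\otimes k}$, which play the role of the paths in~\cite{CP}. The two rescaled sets have unequal measures, and the imbalance costs collisions. We offset it with Gaussian filters having two thresholds, of the kind used for time--space trade-offs in~\cite{ALRW,Christiani}. The larger set gets the higher threshold. Restoring the balance in this way also separates far pairs.

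For $u,v\ge0$ put
\begin{equation}\label{eq:ab}
a=\frac{v+S_1u}{\sqrt{1-S_1^2}},\qquad b=\frac{u+S_1v}{\sqrt{1-S_1^2}},\qquad W=2t_1+u^2-v^2 .
\end{equation}

\begin{theorem}\label{thm:main}
On nonnegative real vectors, symmetric families attain the exponent
\begin{equation}\label{eq:sym}
\rs=\inf_{u,v\ge0,\ 0\le\xi\le W}\ \frac{2t_1+u^2}{t_2+\min\{\tau_2a^2+\xi,\ \tau_2b^2+W-\xi\}},
\end{equation}
and asymmetric families attain the exponent
\begin{equation}\label{eq:asym}
\ra=\frac{2/r-\sigma-1/\sigma}{1/r^2-1}=\sigma-\frac{(\sigma-r)^2}{\sigma(1-r^2)} .
\end{equation}
A hash value is computed in expected time linear in the number of nonzeros, with a constant depending only on $S_1,S_2,\epsilon$.
\end{theorem}
\textbf{Proof:} See Appendix~\ref{app:main}.\done

\subsection{Worst Case Gap Analysis}

\begin{theorem}\label{thm:compare}
For all $0<S_2<S_1<1$, the following hold.
\begin{enumerate}
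\item[(a)] $\rs<\rmh$ and $\rs\le\min\{\sigma,\frac{2r}{1+r}\}$.
\item[(b)] $\rs<\sigma$ whenever
\begin{equation}\label{eq:region}
\frac{1-S_1}{t_1}>\frac{\tau_2}{t_2}\min\{2,\ 1+2S_1-S_2\}.
\end{equation}
This holds for every $S_1$ if $S_2\le1/8$, and for every $S_2$ once $S_1$ is close enough to $1$.
\item[(c)] $\ra<\min\{\rmh,\sigma,\frac{2r}{1+r}\}$.
\item[(d)] If $S_2\le e^{-4}$, then $\frac{2r}{1+r}<\rdd$, so both new exponents are below $\rdd$.
\end{enumerate}
\end{theorem}
\textbf{Proof:} See Appendix~\ref{app:compare}.\done

\medskip
Table~\ref{tab} shows the size of the gains.

\begin{table}[h]
\centering
\begin{tabular}{ll|cccc|cc}
\hline\hline
$S_1$&$S_2$&SimHash&MinHash&Spherical&Data-dep.&$\rs\le$&$\ra$\\\hline
0.9&0.01&0.226&0.040&0.054&0.053&0.037&0.036\\
0.5&0.1&0.642&0.471&0.407&0.385&0.402&0.377\\
0.5&0.01&0.590&0.262&0.340&0.338&0.246&0.232\\
0.1&0.01&0.919&0.870&0.835&0.833&0.667&0.656\\
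0.01&0.001&0.992&1.212&0.982&0.982&0.800&0.800\\\hline\hline
\end{tabular}
\caption{Exponents; the MinHash column applies to binary data only. The bounds on $\rs$ in the first three rows use $\xi=0$ and $(u,W)=(0.2,0)$, $(1,t_1(1-S_2))$, $(0.25,t_1(1-S_2))$. The last two use $2r/(1+r)$.}\label{tab}
\end{table}

\subsection{Optimality in the Low Similarity Region}

The next bound holds even for asymmetric families on binary data. It follows the noise-operator approach to LSH lower bounds~\cite{MNP,OWZ}, which was applied to sets in~\cite{CP,AK}. The hard pairs are nested sets, the same pairs that make $S^2\le R$ tight.

\begin{theorem}\label{thm:low}
For every $L>1$ with $L\ge t_2-t_1$,
\[
\rho^*\ \ge\ \Big(1-\frac{1+\log L}{L}\Big)\Big(1-\frac{L}{t_1+t_2}\Big).
\]
\end{theorem}
\textbf{Proof:} See Appendix~\ref{app:low}.\done

\begin{corollary}
For binary or nonnegative data, and for symmetric or asymmetric families,
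\[
\rho^*=\Big(1-O\Big(\frac{\log t_2}{\sqrt{t_2}}\Big)\Big)\,\frac{\log S_1^2}{\log(S_1S_2)}\qquad\text{as }S_2\to0,\text{ uniformly in }S_1 .
\]
\end{corollary}
\textbf{Proof:} The last fraction is $2r/(1+r)$, which is attainable by Theorem~\ref{thm:compare}(a). For the lower bound take $L=\max\{t_2-t_1,\sqrt{t_2}\}$. The second factor in Theorem~\ref{thm:low} then either equals $2r/(1+r)$ or is at least $1-t_2^{-1/2}$.\done

\medskip
For comparison, if $r$ is held fixed as $S_2\to0$, then $\rmh\to2r$, while $\sigma$ and $\rdd$ tend to $1$.

\subsection{Optimality in the High Similarity Region}

As $S_1\to1$, both $\rmh$ and $\sigma$ are asymptotic to $2t_1$ divided by a function of $S_2$. The function is $\log\frac{2-S_2}{S_2}$ for MinHash and $4\tau_2$ for spherical LSH. We now identify the best possible function. For $\alpha>0$ and $\theta\in[0,1]$, let
\[
B_S(\gamma)=\frac{(1-S)(1-\gamma)}{\gamma-S},\qquad
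E(\alpha)=\sup_{\gamma>S_2}\Big\{\alpha\log\frac1\gamma-B_{S_2}(\gamma)\Big\},
\]
\begin{equation}\label{eq:Lambda}
C_\theta(\alpha)=(1-\theta)\alpha+\theta-\alpha^{1-\theta},\qquad
\frac1{\Lambda(S_2)}=\max_{0\le\theta\le1}\ \inf_{\alpha\ne1}\ \frac{C_\theta(\alpha)}{E(\alpha)} .
\end{equation}

\begin{theorem}\label{thm:high}
Fix $S_2$. On binary data, for both symmetric and asymmetric families,
\[
\rho^*=(1+o(1))\,\frac{\log(1/S_1^2)}{\Lambda(S_2)}\qquad\text{as }S_1\to1 .
\]
The upper bound is attained with hash values computable in expected linear time. Moreover, $\Lambda(S_2)>\max\{\log\frac{2-S_2}{S_2},\,4\tau_2\}$.
\end{theorem}
\textbf{Proof:} See Appendix~\ref{app:high}.\done

\medskip
For example, at $S_2=0.1$ the choice $\gamma=1/6$ gives $E(30)>42.5$, while $\max_\theta C_\theta(30)<10.75$. Hence $\Lambda(0.1)>3.95$, against $2.94$ for MinHash and $3.27$ for spherical LSH.

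The optimal family counts how many elements of a random sample fall in the set. It is a Poisson form of the supermajority filters of~\cite{AK}, weighted by a likelihood ratio so that one rule serves sets of different sizes.

\section{Conclusion}

The advantage that Shrivastava and Li found for MinHash does not require binary data. It extends to all nonnegative vectors, with a strictly smaller exponent at every pair of thresholds. The optimal exponent is now known to first order at low similarity and, for binary data, at high similarity.

The exact optimum between these limits remains open, as does the question of whether a symmetric family can beat $\sigma$ outside the region (\ref{eq:region}). Our lower bounds do not apply to data-dependent methods. The constants in our evaluation times grow quickly as $\epsilon\to0$, and we have not tested the families experimentally.

\appendix

\section{Proof of Theorem~\ref{thm:overlap}}\label{app:overlap}

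For coordinates with $x_iy_i>0$ put $\delta_i=\log(y_i/x_i)$. Then
\[
I_\delta=\sum_ix_iy_i\,e^{-|\delta-\delta_i|}.
\]
This gives $I_\delta\le S$, the identity, the upper bound on the average, and $I_{\delta\pm1}\le eI_\delta$.

Since the vectors have unit length, $I_\delta\le e^{-|\delta|}$. So the range $|\delta|>T+1$ contributes at most $2e^{-T-1}\le2S/e$ to the integral. The range $T<|\delta|\le T+1$ contributes at most $e$ times as much as $T-1<|\delta|\le T$. Therefore $(1+e)\int_{-T}^TI_\delta\,d\delta\ge2(1-1/e)S$, which implies $\int_{-T}^TI_\delta\,d\delta\ge S/3$.\done

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $u,v\ge0$ and $0\le\xi\le W$. From (\ref{eq:ab}),
\[
b-S_1a=u\sqrt{1-S_1^2},\qquad a-S_1b=v\sqrt{1-S_1^2},\qquad a+b=\frac{u+v}{\sqrt{\tau_1}},\qquad a-b=(v-u)\sqrt{\tau_1}.
\]
In particular $W=2t_1-(a^2-b^2)$.

\paragraph{Gaussian estimates.} Let $Z_1,Z_2$ be standard normals with correlation $S$, and let $n\ge0$. Write $G(a,b)=\Pr[Z_1\ge a\sqrt{2n},\,Z_2\ge b\sqrt{2n}]$. By Slepian's inequality, $G$ is nondecreasing in $S$. At $S=S_1$ write $Z_2=S_1Z_1+\sqrt{1-S_1^2}\,Z'$ with $Z'$ independent of $Z_1$. The event holds if $Z_1\ge a\sqrt{2n}$ and $Z'\ge u\sqrt{2n}$. Thus
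\begin{equation}\label{eq:gnear}
G(a,b)\ge e^{-n(a^2+u^2)}/O(1+n)\qquad(S\ge S_1).
\end{equation}
Let $J=(a^2+b^2-2S_2ab)/(1-S_2^2)$. The variable $((a-S_2b)Z_1+(b-S_2a)Z_2)/(1-S_2^2)$ has nonnegative coefficients. It is at least $J\sqrt{2n}$ on the event, and its variance is at most $J$ when $S\le S_2$. The same argument applies to two equal thresholds $c\ge0$. Hence
\begin{equation}\label{eq:gfar}
G(a,b)\le e^{-nJ},\qquad G(c,c)\le e^{-n(1+\tau_2)c^2}\qquad(S\le S_2).
\end{equation}

\paragraph{The filters.} Let $k$ be a large integer and $T=kt_1$. Draw one shared $k_1$ uniformly from the real interval $[0,k]$. Put $k_2=k-k_1$ and $\delta=(k_1-k_2)t_1$, so that $\delta$ is uniform on $[-T,T]$. Let $m=t_1-a^2-\xi$ and
\[
\Omega=[D]^k\times(0,\infty)\times\mathbb{R}^D\times\mathbb{R}^D .
\]
Give $\Omega$ the product of the counting, Lebesgue and two standard Gaussian measures, multiplied by $e^{-km}$. With $X=x^{\otimes k}$, define at the point $(i,s,g_1,g_2)$
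\begin{align*}
\phi_x^+&=e^{-k_1\xi}\,\one\{s\le e^{\delta}X_i^2,\ \langle g_1,x\rangle\ge a\sqrt{2k_1},\ \langle g_2,x\rangle\ge b\sqrt{2k_2}\},\\
\phi_x^-&=e^{-k_2\xi}\,\one\{s\le e^{-\delta}X_i^2,\ \langle g_1,x\rangle\ge b\sqrt{2k_1},\ \langle g_2,x\rangle\ge a\sqrt{2k_2}\}.
\end{align*}
The Gaussian tail bound gives $\int\phi_x^+\le e^{k_2(\xi-W)}\le1$ and $\int\phi_x^-\le e^{k_1(\xi-W)}\le1$. So both are filters.

The tensor powers are nonnegative unit vectors with cosine $S^k$. For a near pair, Theorem~\ref{thm:overlap} and (\ref{eq:gnear}) give
\begin{equation}\label{eq:near}
\E_{k_1}\int\phi_x^+\phi_y^-\ \ge\ e^{-k(m+\xi)}\,\frac{S_1^k}{6T}\,\frac{e^{-k(a^2+u^2)}}{O(k^2)}\ =\ \frac{e^{-k(2t_1+u^2)}}{O(k^3)} .
\end{equation}
For a far pair, the coordinates $(i,s)$ contribute at most $S_2^k$ when the signs differ. When the signs agree they contribute $e^{\pm\delta}I_0(X,Y)\le e^{\pm\delta}S_2^k$. By (\ref{eq:gfar}), for every $k_1$,
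\begin{equation}\label{eq:far}
\int\phi_x^\pm\phi_y^\mp\le e^{-kF_0},\qquad \int\phi_x^+\phi_y^+\le e^{-k_1F_1-k_2F_2},\qquad \int\phi_x^-\phi_y^-\le e^{-k_2F_1-k_1F_2},
\end{equation}
where
\[
F_0=t_1+t_2-a^2+J,\qquad F_1=t_2+\tau_2a^2+\xi,\qquad F_2=t_2+\tau_2b^2+W-\xi .
\]
Since $J=\frac{(a+b)^2}{2(1+S_2)}+\frac{(a-b)^2}{2(1-S_2)}$, we have
\begin{equation}\label{eq:F0}
F_0=t_2+\frac W2+\frac{\tau_2(a+b)^2}4+\frac{(a-b)^2}{4\tau_2}\ \ge\ \frac{F_1+F_2}2 .
\end{equation}

\paragraph{The symmetric family.} Each input chooses $\phi_x^+$ or $\phi_x^-$ by its own fair coin. Equal inputs always collide. For distinct inputs, Lemma~\ref{lem:sample} and (\ref{eq:near})--(\ref{eq:F0}) give
\[
p_1=e^{-k(2t_1+u^2)}/O(k^3),\qquad p_2=e^{-k\min\{F_1,F_2\}} .
\]
Neither depends on $D$. Letting $k\to\infty$ proves (\ref{eq:sym}).

\paragraph{The asymmetric family.} Let $h$ use $\phi^+$ and let $g$ use $\phi^-$. The limiting exponent is $(2t_1+u^2)/F_0$. For $z\ge1$ take
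\[
u=(z-1)\sqrt{t_1/(2z)},\qquad v=(z+1)\sqrt{t_1/(2z)},\qquad \xi=W=0 .
\]
By (\ref{eq:F0}), the exponent equals $(z+1)^2/(z^2/\sigma+2z/r+\sigma)$. The choice $z=(1/r-\sigma)/(1/r-1/\sigma)>1$ gives (\ref{eq:asym}).

\paragraph{Evaluation time.} Suppose $x$ has $N$ nonzeros. We go through the $N^k$ tuples in its support and generate the sample points with $s\le e^TX_i^2$. Their expected number is constant, so the expected cost is $O(N^k)$.

To obtain linear time, we first shrink the support by coordinated sampling, in the spirit of~\cite{Bessa}. Take a shared unit-rate Poisson process on $[D]\times(0,\infty)$ and a large constant $A$. Define a nonnegative vector indexed by the points of the process:
\[
\tilde x(i,s)=\frac{x_i}{\sqrt{As}}\,\one\{x_i^2\le s\le e^Ax_i^2\}.
\]
Its support size is Poisson with mean $e^A-1$, and it is computed in expected time $O(N+e^A)$. The mean and variance formulas for Poisson sums give
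\[
\E\langle\tilde x,\tilde y\rangle=\sum_{i:\,x_iy_i>0}x_iy_i\Big(1-\frac{|\log(x_i^2/y_i^2)|}A\Big)_+,\qquad
\mathrm{Var}\langle\tilde x,\tilde y\rangle\le\frac{\sum_i\min\{x_i^2,y_i^2\}}{A^2}\le\frac1{A^2}.
\]
Because $x_iy_i|\log(x_i^2/y_i^2)|\le|x_i^2-y_i^2|$, the mean lies within $2/A$ of $S$. These estimates also apply when $x=y$. By Chebyshev's inequality, $S(\tilde x,\tilde y)\to S(x,y)$ in probability as $A\to\infty$, uniformly in $x,y,D$. If $\tilde x=0$, replace it by a fixed coordinate vector.

Now build the family for thresholds $S_1-\eta$ and $S_2+\eta$. The construction works unchanged for finitely supported vectors with countably many coordinates. Lowering $S_1$ increases $W$, so $(u,v,\xi)$ remains admissible, and the exponents are continuous as $\eta\to0$. After fixing $\eta$ and $k$, choose $A$ so that the cosine moves by more than $\eta$ with probability at most $\min\{1/2,p_2\}$. Hashing $\tilde x/\|\tilde x\|$ then has parameters $p_1/2$ and $2p_2$, and the factors $2$ are negligible for large $k$. A Poisson variable has a finite $k$th moment, so the expected time is $O(N)$.\done

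\section{Proof of Theorem~\ref{thm:compare}}\label{app:compare}

The choice $u=v=0$, $\xi=t_1$ in (\ref{eq:sym}) gives $2r/(1+r)$. The choice $u=v\to\infty$ gives $\sigma$. For the strict inequalities we take $\xi=0$ and one of two settings:
\begin{itemize}
\item[(I)] $v^2=u^2+2t_1$. Then $W=0$ and the minimum in (\ref{eq:sym}) is $\tau_2b^2$.
\item[(II)] $v^2=u^2+t_1(1+S_2)$. Then $W=t_1(1-S_2)$ and both entries of the minimum equal $\tau_2a^2$.
\end{itemize}

\paragraph{Part (a).} It remains to prove $\rs<\rmh$. If $S_1\le1/2$, then $t_1>\log(2-S_2)$, so $2r/(1+r)<\rmh$.

Next suppose $S_2\ge1/16$. The derivative of $4\frac{1-S}{1+S}-\log\frac{2-S}S$ has the sign of $(5S-1)(S-1)$. This function is positive at $1/16$ and zero at $1$, so it is positive on $[1/16,1)$. Hence $\sigma<2t_1/(4\tau_2)<\rmh$.

Finally suppose $S_1>1/2$ and $S_2<1/16$. Put $y=S_1^{-2}$. Use (I) if $y\le2$ and (II) otherwise. At $u=0$, the minimum in (\ref{eq:sym}) equals, respectively,
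\[
\tau_2\frac{\log y}{y-1}\qquad\text{or}\qquad(1-S_2)\frac{y\log y}{2(y-1)} .
\]
The first expression decreases in $y$ and the second increases. So in both cases the value is at least $\tau_2\log2\ge\log2-1.4S_2$.

Now take $u=z\sqrt{t_1}$. Since $v\ge\sqrt{t_1}$, the cross term in $a^2$ or $b^2$ raises the minimum by at least
\[
\tau_2\frac{2S_1uv}{1-S_1^2}\ \ge\ \tau_2\frac{t_1}{\sinh t_1}\,z\ \ge\ \frac{15}{17}\cdot\frac{\log2}{3/4}\,z\ \ge\ 0.8z .
\]
Let $H=\log(2/S_2)$ and $z=0.8/H$. Then
\[
\rs\le\frac{2t_1}{H}\cdot\frac{H+0.32/H}{H+0.64/H-1.4S_2}.
\]
Since $1.4S_2H\le1.4(\log32)/16<0.32$, we obtain $\rs<2t_1/H<\rmh$.

\paragraph{Part (b).} Let $u\to\infty$ in (I) or (II), and put $Q=(a^2+b^2)/2$. Since $v-u\to0$, the numerator of (\ref{eq:sym}) is $\tau_1Q+t_1+W/2+o(1)$. The denominator is $\tau_2Q+t_2-\tau_2t_1$ in (I) and $\tau_2Q+t_2+W/2$ in (II). So the ratio is eventually below $\sigma$ provided that, respectively,
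\[
\frac\sigma r>1+\tau_1=\frac2{1+S_1}\qquad\text{or}\qquad\frac\sigma r>1+\frac{(1-\sigma)(1-S_2)}2=\frac{1+2S_1-S_2}{1+S_1}.
\]
Condition (\ref{eq:region}) says that one of these holds.

As $S_1\to1$, the left side of (\ref{eq:region}) tends to $1>2\tau_2/t_2$. For the claim about $S_2\le1/8$, note that the left side equals $\int_0^1S_1^s\,ds$, which is increasing and concave in $S_1$. The two sides agree at $S_1=S_2$. The right side is affine up to $S_1=(1+S_2)/2$ and constant afterwards. It therefore suffices to check that one point, where the condition reads
\[
(1+S_2)t_2>4\log\frac2{1+S_2}.
\]
At $S_2=1/8$ the two sides are $2.339\ldots$ and $2.301\ldots$. Their difference has derivative less than $t_2+3-1/S_2$, which is negative on $(0,1/8]$. So the inequality holds on that whole interval.

\paragraph{Part (c).} The second form of (\ref{eq:asym}) gives $\ra<\sigma$. The first gives $\ra<2r/(1+r)$, since $\sigma+1/\sigma>2$. After clearing denominators, the inequality $\ra<2r-r^2/\sigma$ reduces to $(1/r-1/\sigma)^2>0$. Together with $t_1\ge2\tau_1$, it yields
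\begin{equation}\label{eq:L0}
\ra<\frac{2t_1}{\Lambda_0},\qquad\text{where }\Lambda_0=\frac{t_2^2}{t_2-\tau_2}=t_2+\Big(\frac1{\tau_2}-\frac1{t_2}\Big)^{-1}.
\end{equation}
From $t_2<1/S_2-1$ we get $1/\tau_2-1/t_2<1/(1-S_2)$. Thus $\Lambda_0>t_2+1-S_2>\log\frac{2-S_2}{S_2}$, and so $\ra<\rmh$.

\paragraph{Part (d).} Let $\chi(t)=\sinh(t/2)/(t/2)$, which is increasing and at least $1$. Then
\[
\frac{1/\rdd-1}{(1+r)/(2r)-1}=4e^{-t_2/2}\,\frac{\chi(t_2-t_1)}{\chi(t_1)}\le4e^{-t_2/2}\chi(t_2)=\frac{4(1-S_2)}{t_2},
\]
which is less than $1$ when $t_2\ge4$.\done

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

\paragraph{Buckets.} Fix a sensitive family on subsets of $[D]$, extended arbitrarily to the empty set. Only the pattern of equalities among hash values matters, so we may assume that $(h,g)$ takes finitely many values. Let $j$ range over pairs consisting of a choice of $(h,g)$ and a bucket. Give $j$ the probability of that choice as its weight. Let $H(x,j)$ and $G(y,j)$ indicate that $h(x)$, respectively $g(y)$, is that bucket. For each $x$ and $y$, the weighted sums of $H$ and of $G$ over $j$ equal $1$.

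\paragraph{Thinning.} We differentiate a norm along a flow, following Gross~\cite{Gross}. Let $\mu_q$ be the law of a set containing each element independently with probability $q$. Fix $q_0$ and $U$ with $q_0e^U<1$. For $0\le u\le U$ put $q=q_0e^u$ and $w=q/(1-q)$. For a positive function $f$, let $f_u(z)$ be the mean of $f$ at the subset that keeps each element of $z$ independently with probability $e^{-u}$. Norms of $f_u$ are taken under $\mu_q$. If $f$ also depends on $j$, they include the weighted sum over $j$.

Let $\theta\in(0,1)$ and $m=1/\theta$, and let $\nu$ be the probability measure with density proportional to $f_u^m$. An \emph{edge} is a pair $z,\,z\cup\{i\}$ with $i\notin z$, and with the same $j$ if present. Write $\nu_0,\nu_1$ for the masses of its two ends, and $\alpha=\nu_1/(w\nu_0)$. The ratio $f_u(z)/f_u(z\cup\{i\})$ is then $\alpha^{-\theta}$.

We have $\partial_uf_u(z)=\sum_{i\in z}(f_u(z\setminus\{i\})-f_u(z))$. In the derivative of $\log\|f_u\|_m$, each edge therefore contributes $\nu_1(\alpha^{-\theta}-1)$ from the change in $f_u$. It contributes $\theta(\nu_1-w\nu_0)$ from the change in $\mu_q$. Hence, at fixed $\theta$,
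\begin{equation}\label{eq:flow}
\partial_u\log\|f_u\|_m=-\mathcal D,\qquad\mathcal D=\sum_{\rm edges}w\nu_0\,C_\theta(\alpha)\ \ge0 .
\end{equation}

\begin{lemma}\label{lem:LS}
If $f$ has no index $j$ and $\ell=\log(1/q)$, then $\mathcal D\ge\frac{1-\theta-e^{-\theta\ell}}{\ell}\,\KL(\nu\|\mu_q)$.
\end{lemma}
\textbf{Proof:} Let $d$ denote binary relative entropy. Subadditivity of entropy~\cite[Ch.~4]{BLM} states that
\[
\KL(\nu\|\mu_q)\le\sum_{\rm edges}(\nu_0+\nu_1)\,d\Big(\frac{\nu_1}{\nu_0+\nu_1}\Big\|\,q\Big).
\]
So it suffices to treat one edge, with $\nu_1=v$ and $\nu_0=1-v$. Put $z=\log\alpha$ and
\[
\varphi(z)=1-\theta+\theta e^{-z}-e^{-\theta z},\qquad\psi(z)=z-1+e^{-z}.
\]
Then $w\nu_0C_\theta(\alpha)=v\varphi(z)$ and $d(v\|q)=vz+\log(1-v+ve^{-z})\le v\psi(z)$.

The ratio $\varphi'/\psi'=\theta(\alpha^{1-\theta}-1)/(\alpha-1)$ decreases in $z$, because $\alpha^{1-\theta}$ is concave. The ratio $\varphi/\psi$ is its average between $0$ and $z$ with weight $|\psi'|$, so it decreases too. For $z\le\ell$ it follows that $\varphi(z)\ge\psi(z)\varphi(\ell)/\psi(\ell)\ge\psi(z)\varphi(\ell)/\ell$. For $z>\ell$ we have $\varphi(z)\ge\varphi(\ell)$, and $v\ge q$ gives $d(v\|q)\le v\ell$. In both cases $v\varphi(z)\ge d(v\|q)\varphi(\ell)/\ell$. Finally, $\varphi(\ell)\ge1-\theta-e^{-\theta\ell}$.\done

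\paragraph{Completing the proof.} The theorem is trivial for $L\ge t_1+t_2$. By continuity we may assume $t_2-t_1<L<t_1+t_2$. Take $q_0=S_1S_2$ and $U=t_1+t_2-L<2t_1$. As $u$ runs from $0$ to $U$, the value $\ell=\log(1/q)$ falls from $t_1+t_2$ to $L$. Let $\theta$ vary with $\ell$:
\[
\theta(\ell)=\theta_0+\beta\Big(1-\frac L\ell\Big),\qquad\theta_0=\frac{\log L}L,\qquad\beta=1-\frac{1+\log L}L .
\]
Then $e^{-\theta\ell}\le1/L$, so $(1-\theta-e^{-\theta\ell})/\ell\ge\beta L/\ell^2=\theta'(\ell)$. Also $\partial_\theta\log\|f_u\|_{1/\theta}=-\KL(\nu\|\mu_q)$. The total derivative of $\log\|f_u\|_{1/\theta}$ is therefore $-\mathcal D+\theta'(\ell)\KL(\nu\|\mu_q)$, which is at most $0$ by Lemma~\ref{lem:LS}. With $\rho=\beta(1-L/(t_1+t_2))$, we conclude that
\[
\|f_U\|_{1/\theta_0}\le\|f\|_{1/(\theta_0+\rho)} .
\]
By continuity this holds for all $f\ge0$.

Let $p=q_0e^U$ and $Y\sim\mu_p$. Let $X$ keep each element of $Y$ with probability $e^{-U}$, so that $X\sim\mu_{q_0}$. For any collections of sets $A$ and $B$, H\"older's inequality gives
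\[
\Pr[X\in A,\,Y\in B]\le\mu_{q_0}(A)^{\theta_0+\rho}\mu_p(B)^{1-\theta_0}=\big(\mu_{q_0}(A)\mu_p(B)\big)^{\rho}\mu_{q_0}(A)^{\theta_0}\mu_p(B)^{1-\theta_0-\rho}.
\]
The three exponents on the right are nonnegative and sum to $1$. Sum over $j$ and apply H\"older's inequality again. With $Y'\sim\mu_p$ independent of $X$, this gives
\[
\Pr[h(X)=g(Y)]\le\Pr[h(X)=g(Y')]^\rho .
\]
As $D\to\infty$, we have $S(X,Y)\to e^{-U/2}>S_1$ and $S(X,Y')\to q_0e^{U/2}<S_2$ in probability. Hence $p_1\le p_2^\rho$.\done

\section{Proof of Theorem~\ref{thm:high}}\label{app:high}

Write $\Lambda=\Lambda(S_2)$. We prove the upper bound for symmetric families and the lower bound for asymmetric ones.

\subsection{The Constant $\Lambda$}

The expression defining $E(\alpha)$ vanishes at $\gamma=1$ and has derivative $1-\alpha$ there. So $E\ge0$, and $E(\alpha)>0$ for $\alpha\ne1$.

Given $\gamma>S_2$, let $a_0=(1-S_2)/(\gamma-S_2)$ and $a_s=1+e^{-s}(a_0-1)$. Then $a_{t_2}=\gamma a_0$ and $a_0-a_{t_2}=B_{S_2}(\gamma)$. Consequently
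\[
\alpha\log\frac1\gamma-B_{S_2}(\gamma)=\int_0^{t_2}\Big(\alpha+1-\frac\alpha{a_s}-a_s\Big)ds\le t_2(\sqrt\alpha-1)^2=2t_2C_{1/2}(\alpha).
\]
Thus $E(1)=0$, and the infimum in (\ref{eq:Lambda}) is at least $1/(2t_2)$ at $\theta=1/2$. Letting $\alpha\to\infty$ shows that the infimum is always at most $(1-\theta)/t_2$. It is zero at $\theta=0$ and is upper semicontinuous in $\theta$. So the maximum is attained at some $\theta\in(0,1/2]$, for which
\begin{equation}\label{eq:EC}
E(\alpha)\le\Lambda\,C_\theta(\alpha)\qquad\text{for all }\alpha>0 .
\end{equation}

\subsection{Upper Bound}

Fix a small $\epsilon>0$. The function $C_\theta(\alpha)$ is concave and continuous in $\theta\in[0,1]$. Apply the minimax theorem~\cite{Fan} to (\ref{eq:Lambda}), with finitely supported distributions on $\alpha$. We obtain finitely many $\alpha_j,\lambda_j>0$ with
\[
\sum_j\lambda_jE(\alpha_j)=1,\qquad C:=\max_\theta\sum_j\lambda_jC_\theta(\alpha_j)\le\frac1\Lambda+\epsilon .
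\]
Choose $\gamma_j>S_2$ such that $\sum_j\lambda_j(\alpha_j\log(1/\gamma_j)-B_{S_2}(\gamma_j))\ge1-\epsilon$. Then fix a small $\eta>0$. Constants in $O(\eta)$ depend only on the choices made before $\eta$.

\paragraph{The family.} Cut the axis of $\log|x|$ into intervals of length $\eta$, with a uniformly random shift. Include the interval in the hash value. A near pair has $|\log(|x|/|y|)|\le2t_1$, so it falls in one interval with probability at least $1/2$ once $t_1\le\eta/4$. From now on consider sets with sizes in $[M,e^\eta M)$.

Under a base probability measure $Q$, give each element of $[D]$ an independent Poisson count of mean $k\lambda_j/M$ for each $j$. Let $N_j(x)$ be the total $j$th count over $x$. Let $P_x$ be the law in which the $j$th means inside $x$ are multiplied by $\alpha_j$. Its density with respect to $Q$ is
\[
L_x=\prod_j\alpha_j^{N_j(x)}e^{-(\alpha_j-1)k\lambda_j|x|/M}.
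\]
Let $\mathcal G_x$ be the event that $|N_j(x)-k\alpha_j\lambda_j|x|/M|\le\eta k$ for all $j$. Poisson tail bounds give $P_x(\mathcal G_x^c)=O(e^{-\kappa k})$, where $\kappa>0$ does not depend on $S_1$, $M$ or $x$.

Under the measure $Q\times\mathrm{Lebesgue}$, use the filter
\[
\phi_x(\omega,s)=\one\{\omega\in\mathcal G_x,\ 0<s\le L_x(\omega)\}.
\]
Its integral is $P_x(\mathcal G_x)\le1$. For fixed $k$, the density $L_x$ is bounded by a constant on $\mathcal G_x$. So a constant expected number of sample points must be tested, each in time $O(|x|)$.

\paragraph{Far pairs.} Let $S=S(x,y)\le S_2$. Put $a_j=(1-S)/(\gamma_j-S)$ and $c_j=\gamma_ja_j=Sa_j+1-S$. These numbers stay in a compact subset of $(0,\infty)$ as $S$ ranges over $[0,S_2]$. Let $Z=\prod_ja_j^{N_j(y)}c_j^{-N_j(x)}$. On $\mathcal G_x\cap\mathcal G_y$,
\[
\frac1k\log Z\ge\sum_j\lambda_j\alpha_j\log\frac1{\gamma_j}-O(\eta).
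\]
Splitting the counts over $x\cap y$, $x\setminus y$ and $y\setminus x$ gives
\begin{align*}
\frac1k\log\E_{P_x}Z&=\sum_j\lambda_j\Big[\alpha_jS\Big(\frac{a_j}{c_j}-1\Big)+\alpha_j(1-S)\Big(\frac1{c_j}-1\Big)+(1-S)(a_j-1)\Big]+O(\eta)\\
&=\sum_j\lambda_jB_S(\gamma_j)+O(\eta).
\end{align*}
The function $B_S(\gamma)=1-\gamma+(1-\gamma)^2/(\gamma-S)$ is nondecreasing in $S$. By Markov's inequality,
\[
\int\phi_x\phi_y\le P_x(\mathcal G_x\cap\mathcal G_y)\le e^{-k(1-\epsilon-O(\eta))}.
\]

\paragraph{Near pairs.} By (\ref{eq:SL}), $|x\triangle y|\le(S_1^{-2}-1)|x\cap y|\le\Delta M$, where $\Delta=e^\eta(S_1^{-2}-1)$.

Chernoff's theorem~\cite{Chernoff} states that the overlap $\int\min\{dP^n,dQ^n\}$ of two product laws decays at the exponential rate $\max_\theta\{-\log\E_Q(dP/dQ)^{1-\theta}\}$. For independent Poisson counts with means $(\alpha_j\lambda_j)_j$ and $(\lambda_j)_j$, this rate is $C$. For a set $z$, the overlap $\E_Q\min\{L_z,1\}$ is a positive nonincreasing function of $n=k|z|/M$ alone. So there is $c_\epsilon>0$ such that it is at least $c_\epsilon e^{-(C+\epsilon)n}$ for all real $n\ge0$. By independence,
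\[
\E_Q\min\{L_x,L_y\}=\E_Q\min\{L_{x\setminus y},L_{y\setminus x}\}\ge\E_Q\min\{L_{x\setminus y},1\}\;\E_Q\min\{L_{y\setminus x},1\}.
\]
Subtracting $P_x(\mathcal G_x^c)+P_y(\mathcal G_y^c)$, we get
\[
\int\phi_x\phi_y\ge c_\epsilon^2e^{-k\Delta(C+\epsilon)}-O(e^{-\kappa k}).
\]
When $S_1$ is close enough to $1$, we have $\Delta(C+\epsilon)<\kappa$. Lemma~\ref{lem:sample} with $k\to\infty$ then gives
\[
\rho^*\le\frac{e^\eta(S_1^{-2}-1)(1/\Lambda+2\epsilon)}{1-\epsilon-O(\eta)} .
\]
Let $S_1\to1$, then $\eta\to0$, then $\epsilon\to0$. This proves $\limsup\rho^*/(2t_1)\le1/\Lambda$.

\subsection{Lower Bound}

We use the notation of Appendix~\ref{app:low}, with the fixed $\theta$ of (\ref{eq:EC}). Thus $m=1/\theta\ge2$.

\paragraph{A noise operator.} At density $q$, define $\zeta$ by $1/\zeta=1/(1-S_2)+w$. Let $K_i$ change coordinate $i$ from $1$ to $0$ with probability $\zeta$, and from $0$ to $1$ with probability $w\zeta$. The operator $K=K_1\cdots K_D$ is reversible for $\mu_q$. It depends on $u$ through $q$.

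We bound the Donsker--Varadhan functional $\E_\nu\log(F/KF)$ for positive $F$. On an edge in direction $i$, let $F_0,F_1$ be the values of $F$, and put $\gamma=(K_iF)_1/F_1$. Then $\gamma>1-\zeta>S_2$ and $F_1/F_0=\zeta/(\gamma-1+\zeta)$. Hence
\[
\log\frac{F_0}{(K_iF)_0}\le\frac{F_0}{(K_iF)_0}-1=-\frac{w(1-\gamma)}{1-(1-\gamma)(1/\zeta-w)}=-wB_{S_2}(\gamma).
\]
So this edge contributes at most $\nu_1\log(1/\gamma)-w\nu_0B_{S_2}(\gamma)\le w\nu_0E(\alpha)$ to $\E_\nu\log(F/K_iF)$. Apply this bound to $F,\ K_1F,\ K_2K_1F,\ldots$ in directions $1,2,3,\ldots$ and add. The sum telescopes, and (\ref{eq:EC}) gives
\[
\E_\nu\log\frac F{KF}\le\Lambda\mathcal D .
\]
Suppose $0<f\le1$ and take $F=f_u^{m/2}\le f_u$. By Jensen's inequality,
\[
\Lambda\mathcal D\ge-\log\E_\nu\frac{KF}F=\log\frac{\|f_u\|_m^m}{\langle F,KF\rangle}\ge\log\frac{\|f_u\|_m^m}{\langle f_u,Kf_u\rangle}.
\]
Integrate (\ref{eq:flow}), using that $\|f_u\|_m$ is nonincreasing:
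\begin{equation}\label{eq:key}
\Lambda\log\frac{\|f\|_m}{\|f_U\|_m}\ \ge\ U\log\frac{\|f_U\|_m^m}{\max_{u\le U}\langle f_u,Kf_u\rangle}.
\end{equation}
By continuity, (\ref{eq:key}) holds for every $0\le f\le1$ that is not identically zero.

\paragraph{Application to a hash family.} Fix $0<U<2t_1$. Choose $p=q_0e^U$ so small that $e^{-U/2}(1-\zeta+p)<S_2$ for all $u\in[0,U]$. This is possible because $\zeta\to1-S_2$ uniformly as $p\to0$. Let $X\subseteq Y$ be as in Appendix~\ref{app:low}; they form a near pair with probability $1-o(1)$ as $D\to\infty$. Put
\[
\pi=p_1/2,\qquad\bar G(x,j)=\E[G(Y,j)\mid X=x],\qquad f=H\cdot\one\{\bar G\ge\pi\}.
\]
We have $\langle H,\bar G\rangle\ge p_1-o(1)$, and replacing $H$ by $f$ removes at most $\pi$ from this inner product. Every finite-exponent norm of $H$ and of $G$ equals $1$. Therefore
\[
\|f\|_m\le1,\qquad\|f_U\|_m\ge\langle f_U,G\rangle=\langle f,\bar G\rangle\ge\pi-o(1).
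\]
Since $f\le H$ and $f\le\bar G/\pi$,
\[
\langle f_u,Kf_u\rangle\le\frac{\langle H_u,K\bar G_u\rangle}\pi=\frac{\Pr[h(X)=g(Y')]}\pi .
\]
Here $Z\sim\mu_q$, the set $Z'$ is obtained from $Z$ by $K$, and $X,X'$ are independent thinnings of $Z,Z'$ at rate $e^{-u}$. The set $Y'$ is drawn from the conditional law of $Y$ given that its thinning is $X'$.

The coordinates of $(X,Y')$ are independent and identically distributed, with marginals $q_0$ and $p$. Also $\Pr[i\in Y'\mid i\in X]\le1-\zeta+p$. By the choice of $p$ and Hoeffding's inequality, $(X,Y')$ is far with probability $1-o(1)$, uniformly in $u$. Hence $\langle f_u,Kf_u\rangle\le(p_2+o(1))/\pi$.

Substituting in (\ref{eq:key}) and letting $D\to\infty$ gives
\[
\log\frac1{p_2}\le\Big(\frac\Lambda U+m+1\Big)\log\frac2{p_1}.
\]
Apply this to $k$ concatenated copies of the family, and let $k\to\infty$ to remove the factor $2$. Then let $U\to2t_1$. We obtain
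\[
\frac1{\rho^*}\le\frac{\Lambda}{2t_1}+m+1 .
\]
Since $m$ depends only on $S_2$, this matches the upper bound as $S_1\to1$.

\paragraph{Comparison with MinHash and spherical LSH.} The lower bound applies to the asymmetric family of Theorem~\ref{thm:main}, so (\ref{eq:L0}) implies $\Lambda\ge\Lambda_0$. We showed after (\ref{eq:L0}) that $\Lambda_0>\log\frac{2-S_2}{S_2}$. Finally, $\Lambda_0-4\tau_2=(t_2-2\tau_2)^2/(t_2-\tau_2)>0$.\done

{\small
\begin{thebibliography}{99}

\bibitem{AK} T.~D. Ahle and J.~B.~T. Knudsen. Subsets and supermajorities: Optimal hashing-based set similarity search. In \emph{FOCS}, 2020. arXiv:1904.04045.

\bibitem{AILRS} A.~Andoni, P.~Indyk, T.~Laarhoven, I.~Razenshteyn, and L.~Schmidt. Practical and optimal LSH for angular distance. In \emph{NIPS}, 2015.

\bibitem{AINR} A.~Andoni, P.~Indyk, H.~L. Nguyen, and I.~Razenshteyn. Beyond locality-sensitive hashing. In \emph{SODA}, 2014.

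\bibitem{ALRW} A.~Andoni, T.~Laarhoven, I.~Razenshteyn, and E.~Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In \emph{SODA}, 2017.

\bibitem{AR} A.~Andoni and I.~Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. In \emph{STOC}, 2015.

\bibitem{Tour} L.~Becchetti, A.~Clementi, L.~Gual\`a, E.~Natale, L.~Pep\`e Sciarria, and A.~Straziota. A tour of locality sensitive filtering on the sphere. arXiv:2604.24323, 2026.

\bibitem{Bessa} A.~Bessa, M.~Daliri, J.~Freire, C.~Musco, C.~Musco, A.~Santos, and H.~Zhang. Weighted minwise hashing beats linear sketching for inner product estimation. In \emph{PODS}, 2023.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Broder} A.~Z. Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 1997.

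\bibitem{Charikar} M.~S. Charikar. Similarity estimation techniques from rounding algorithms. In \emph{STOC}, 2002.

\bibitem{Chernoff} H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.}, 23:493--507, 1952.

\bibitem{Christiani} T.~Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. In \emph{SODA}, 2017.

\bibitem{CP} T.~Christiani and R.~Pagh. Set similarity search beyond MinHash. In \emph{STOC}, 2017. arXiv:1612.07710.

\bibitem{Fan} K.~Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. USA}, 39:42--47, 1953.

\bibitem{Gross} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97:1061--1083, 1975.

\bibitem{IM} P.~Indyk and R.~Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In \emph{STOC}, 1998.

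\bibitem{MNP} R.~Motwani, A.~Naor, and R.~Panigrahy. Lower bounds on locality sensitive hashing. \emph{SIAM J. Discrete Math.}, 21(4):930--935, 2007.

\bibitem{OWZ} R.~O'Donnell, Y.~Wu, and Y.~Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). \emph{ACM Trans. Comput. Theory}, 6(1), 2014.

\bibitem{ALSH} A.~Shrivastava and P.~Li. Asymmetric LSH (ALSH) for sublinear time maximum inner product search (MIPS). In \emph{NIPS}, 2014.

\bibitem{SL} A.~Shrivastava and P.~Li. In defense of MinHash over SimHash. In \emph{AISTATS}, 2014. arXiv:1407.4416.

\end{thebibliography}
}

\end{document}
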